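# The Sum Generalized Degrees of Freedom of the Symmetric Cooperative Interference Channel with Three or More Users and Generic Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K\ge3$ pairs of single-antenna full-duplex nodes on a Gaussian channel. The sources overhear one another in band, the destinations overhear one another in band, and each destination has a rate-limited feedback link to its own source. Link strengths are symmetric, gains are constant and generic, and no in-band link from a destination to a source exceeds the noise level. We determine the sum generalized degrees of freedom of this network for all interference, cooperation and feedback strengths. The converse requires a new bound of Etkin–Tse–Wang type, which is false for two users. The answer departs from the two-user theory in both directions. In weak interference, the gain from in-band cooperation grows half as fast. In very strong interference, the gain from feedback grows $K-1$ times as fast.

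## I. Introduction

The value of cooperation between two interfering links has been studied one mode at a time. After the one-bit result of Etkin, Tse and Wang (ETW) [2], approximate capacity results were obtained for in-band source cooperation [3], in-band destination cooperation [4], output feedback [5] and rate-limited feedback [6].

Tuninetti [1] placed these modes in a single model with $K$ pairs. She extended Kramer's sum-rate bound [7] to that model and used it to compare the generalized degrees of freedom (GDoF) of the modes for $K=2$. She noted that the bound is loose in weak interference, and left open the corresponding extension of the ETW bound. Suh, Cho and Tse [8] later found such a bound for the deterministic two-way channel with two pairs.

For more pairs, the known symmetric results suggest that the number of users hardly matters. With equal cross gains, and apart from a singular interference level, the GDoF per user follow the two-user W-curve without cooperation [9] and the two-user V-curve with output feedback [10]. The rate-limited feedback scheme of [11] also reproduces the two-user curve. When all links have the same strength, cooperation does not increase the degrees of freedom [12]. Backhaul cooperation at equal strengths is studied in [13]. To our knowledge, the GDoF with in-band cooperation have not been determined for any $K\ge3$, even with cooperation on one side only.

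We determine them for every $K\ge3$, for symmetric strengths and generic gains, when source cooperation, destination cooperation and rate-limited feedback act together. The proof has three new parts:

- an ETW-type outer bound that allows for all three modes;
- a pipelined scheme that meets this bound;
- a feedback scheme, indexed by a hypercube, in which each feedback symbol serves $K-1$ users.

The schemes build on real interference alignment [14], on the replacement of one set of generic gains by another in [15], on the pairing of channel matrices in [16], and on the decomposition of deterministic channels in [17].

Section II gives the model and Section III the results. Section IV compares the modes of cooperation, and Section V concludes. The proofs are in the Appendices.

## II. Channel Model

**The network.** Source $j\in[1:K]$ has an independent uniform message $W_j$, an input $X_j$ and an output $S_j$. Destination $j$ has an input $V_j$ and an output $Y_j$. In vector form, at each time,

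$$
\begin{aligned}
Y&=P^{1/2}DX+P^{\alpha/2}HX+P^{\beta_d/2}EV+Z,\\
S&=P^{\beta_s/2}GX+Z'.
\end{aligned}\tag{1}
$$

The complex matrix $D$ is diagonal, and $H,G,E$ have zero diagonal. They are known to all nodes and depend neither on time nor on $P$. The noises are independent $\mathcal{CN}(0,1)$, and each input has average power at most one.

In each channel use, destination $j$ also sends source $j$ a noiseless symbol $F_j$ that takes at most $P^\kappa$ values. The exponents $\alpha,\beta_s,\beta_d,\kappa$ are arbitrary nonnegative reals.

**Codes.** The input $X_{j,t}$ is a function of $(W_j,S_j^{t-1},F_j^{t-1})$. The pair $(V_{j,t},F_{j,t})$ is a function of $Y_j^{t-1}$. Destination $j$ decodes $W_j$ from $Y_j^n$. Let $C_\Sigma(P)$ be the sum capacity, and define the GDoF per user by

$$
d=\limsup_{P\to\infty}\frac{C_\Sigma(P)}{K\log P}.
$$

This is the $K$-pair version of the symmetric model in [1, Sec. IV], with $\gamma=0$ and with the out-of-band links used for feedback. The choice $\gamma=0$ places the in-band links from destinations to sources at the noise level. We omit these links, since they would only add terms of bounded power to the estimates below.

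**Generic gains.** A tuple of complex numbers is *generic* if it is algebraically independent over $\mathbb Q$. We assume that the $K+3K(K-1)$ free entries of $(D,H,G,E)$ are generic. This holds for almost all gains. It also holds almost surely for unit-modulus gains with independent uniform phases.

**Notation.** Put

$$
m=\max\{1,\alpha\},\qquad \bar\beta_s=\max\{\beta_s,2\alpha-1\},\qquad \bar\beta_d=\max\{\beta_d,2\alpha-1\}.
$$

## III. Main Result: The GDoF for Three or More Users

We first record the bounds given by known arguments. Bounds (2a) and (2c) are cut-set bounds. Bound (2b) is the bound of [1], applied to two users while the other pairs act as relays.

**Theorem 1.** *The channel (1) with generic gains satisfies*

$$
d\le m,\tag{2a}
$$

$$
d\le \tfrac12\big(\max\{m,\beta_s\}+\max\{m,\beta_d\}-\alpha\big),\tag{2b}
$$

$$
d\le \max\{1,\beta_s+\beta_d\}+(K-1)\kappa.\tag{2c}
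$$

The next bound is new. Without cooperation or feedback it reduces to the ETW bound $\max\{\alpha,1-\alpha\}$.

**Theorem 2.** *For $K\ge3$, the channel (1) with generic gains satisfies*

$$
d\le 1-\alpha+\kappa+\tfrac12(\bar\beta_s+\bar\beta_d).\tag{3}
$$

Our main result is that these four bounds are tight.

**Theorem 3.** *For the channel (1) with $K\ge3$ and generic gains, and for all $\alpha,\beta_s,\beta_d,\kappa\ge0$,*

$$
d=\min\left\{
\begin{array}{l}
m,\\[2pt]
\tfrac12\big(\max\{m,\beta_s\}+\max\{m,\beta_d\}-\alpha\big),\\[2pt]
\max\{1,\beta_s+\beta_d\}+(K-1)\kappa,\\[2pt]
1-\alpha+\kappa+\tfrac12(\bar\beta_s+\bar\beta_d)
\end{array}\right\}.\tag{4}
$$

*All users can simultaneously achieve the rate $d\log P-o(\log P)$. In particular, the limit superior defining $d$ is a limit.*

Theorems 1 and 2 are proved in Appendix A. Achievability is proved in Appendix B.

**Remark: When the bound of [1] suffices.** The last term of (4) is strictly smaller than the other three exactly when

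$$
\bar\beta_s+\bar\beta_d+2\kappa<\alpha.
$$

This forces $\alpha<2/3$. Everywhere else in the present model, the cut-set bounds and the bound of [1] give the GDoF.

**Remark: The factor one half.** With two users, the signal that a source overhears and the signal that disturbs its destination are copies of the same input. With three or more users they are $(GX)_j$ and $(HX)_j$, two linearly independent combinations. Overhearing the first does not reveal the second. Our scheme spends a second use of the cooperation link to obtain it, and Theorem 2 shows that no code avoids this cost.

**Remark: The factor $K-1$.** In very strong interference, a fed-back symbol contains a contribution from each of the other $K-1$ messages. Theorem 3 shows that it can be useful to all $K-1$ users at once, even when the forward channel is fully loaded.

**Remark: Reciprocity.** Formula (4) is symmetric in $\beta_s$ and $\beta_d$. The equivalence between source and destination cooperation found in [3], [4] therefore persists in this model, including when both are present together with feedback.

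## IV. Comparing the Modes of Cooperation

Define

$$
\mathsf V=m-\frac\alpha2,\qquad
\mathsf W=\min\big\{1,\ \mathsf V,\ \max\{\alpha,1-\alpha\}\big\},\qquad
\omega=(2\alpha-1)^+ .
$$

The table specializes (4) to one mode at a time. In the second row, $\beta\le1$ is the strength of either source or destination cooperation. The two-user values are from [2]–[6].

| Mode | $K=2$ | $K\ge3$, generic gains |
|---|---|---|
| No cooperation | $\mathsf W$ | $\mathsf W$ |
| In-band, $\alpha<2/3$ | $\min\{\mathsf V,\mathsf W+(\beta-\omega)^+\}$ | $\min\{\mathsf V,\mathsf W+\frac12(\beta-\omega)^+\}$ |
| Feedback, $\alpha\le2$ | $\min\{\mathsf V,\mathsf W+\kappa\}$ | $\min\{\mathsf V,\mathsf W+\kappa\}$ |
| Feedback, $\alpha>2$ | $\min\{\mathsf V,1+\kappa\}$ | $\min\{\mathsf V,1+(K-1)\kappa\}$ |

- **In-band cooperation.** The entire loss occurs when the third user joins. For $\alpha=1/2$ and $\beta=1/4$, two users obtain $3/4$ each, while any larger number obtain $5/8$ each.
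- **Rate-limited feedback.** For $\alpha>2$, the V-curve is reached at $\kappa=(\alpha/2-1)/(K-1)$. The total feedback exponent $K\kappa$ needed for this stays bounded as $K$ grows. For $\alpha=4$ and $\kappa=1/4$, two users obtain $5/4$ each, while five users obtain $2$ each.
- **Several modes together.** For $\alpha<2/3$, the three gains $\frac12(\beta_s-\omega)^+$, $\frac12(\beta_d-\omega)^+$ and $\kappa$ add until the V-curve is reached. Going beyond the V-curve requires a cooperation link stronger than every forward link.

## V. Conclusions

For symmetric strengths and generic gains, four bounds give the sum GDoF of the channel (1) for every $K\ge3$. The two-user formulas overestimate in-band cooperation in weak interference and underestimate feedback in very strong interference. Our results do not cover special gains, or in-band links from destinations to sources above the noise level, and they do not give a constant gap.

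## Appendix A: The Outer Bounds

Write $[\,\cdot\,]$ for rounding each real coordinate to the nearest integer. Implied constants depend on neither $P$, the block length $n$, nor the code.

### A.1 A discrete form of the channel

We generate the noise by dithered quantization, as in [19]. A real Gaussian of variance $1/2$ has the law of $LU$, where $U$ is uniform on $[-\frac12,\frac12]$ and $L/\sqrt2$ is an independent chi variable with three degrees of freedom. Note that $\mathbb E L^{-2}<\infty$.

For each real output coordinate with noiseless value $s$, draw a new pair $(L,U)$ and let the output be

$$
L\big([s/L+U]-U\big).
$$

Given $s$ and $L$, the error is uniform on $[-L/2,L/2]$. The joint law of messages, inputs and outputs is therefore unchanged. Let $\Theta$ collect all the pairs $(L,U)$. It is independent of the messages, and given $\Theta$ every signal is a function of the messages.

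**Lemma 1.** *Let $T_1,\dots,T_n$ be the outputs of one node, or a sequence of random Gaussian integers. Suppose that the estimates $\hat T_t$ satisfy $\frac1n\sum_t\mathbb E|T_t-\hat T_t|^2=O(P^e)$ with $e\ge0$. Then there are random Gaussian integers $N_t$ such that $T_t$ is a function of $(N_t,\hat T_t,\Theta)$, and the entropies of the $N_t$ sum to at most $n(e\log P+O(1))$.*

*Proof.* For a real coordinate of an output, take $N=(T/L+U)-[\hat T/L+U]$. This is an integer with $|N|\le|T-\hat T|/L+\frac12$. By Cauchy–Schwarz, the time average of $\mathbb E|N|$ is $O(P^{e/2})$. An integer variable has entropy at most $\log(1+\mathbb E|N|)+O(1)$. Use concavity and add the two real coordinates. For Gaussian integers take $N=T-[\hat T]$. ∎

From now on, $\mathbb H$ and $\mathbb I$ denote entropy and mutual information conditioned on $\Theta$ and divided by $n\log P$. Variables without a time index are whole sequences. We put $r_j=R_j/\log P$ and write $\langle\cdot\rangle$ for the average over $j$. The symbols $\lesssim,\gtrsim,\approx$ ignore terms that vanish when $n\to\infty$ and then $P\to\infty$. Fano's inequality gives $r_j\lesssim\mathbb I(W_j;Y_j)$.

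### A.2 Proof of Theorem 1

*Bound (2a).* The past $Y^{t-1}$ determines $V_t$. Lemma 1 gives

$$
\sum_jr_j\lesssim\sum_t\mathbb H(Y_t|Y^{t-1})\lesssim Km.
$$

*Bound (2b).* Fix $j\ne l$ and let $O=(Y,S)$. Let $W_{-l}$ denote all messages except $W_l$. Then

$$
r_j+r_l\lesssim \mathbb I(W_j;Y_j)+\mathbb H(O|W_{-l})
\le \mathbb H(Y_j)+\sum_t\mathbb H(O_t|O^{t-1},W_{-l},Y_{j,t}).
$$

The first term is $\lesssim\max\{m,\beta_d\}$. In the sum, the conditioning determines every input at time $t$ except $X_{l,t}$, and it estimates $X_{l,t}$ with mean-square error $O(P^{-\alpha})$. Put $s=\max\{m,\beta_s\}$. Describing $[P^{s/2}X_{l,t}]$ for all $t$ costs $s-\alpha$ by Lemma 1. After that, all outputs are known up to bounded mean-square error. Averaging over $j\neq l$ gives (2b).

*Bound (2c).* We have

$$
r_j\lesssim \mathbb H(Y_j|W_{-j})
\le (K-1)\kappa+\sum_t\mathbb H(Y_{j,t},S_{-j,t}\,|\,W_{-j},F_{-j},S_{-j}^{t-1}).
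$$

The conditioning determines $X_{-j,t}$. Describing $[P^{\beta_s/2}X_{j,t}]$ for all $t$ costs $\beta_s$. After that, $S_{-j}$ costs nothing and $Y_j$ costs $\max\{1-\beta_s,\beta_d\}$. ∎

### A.3 Three entropy inequalities

We use the following form of the Brascamp–Lieb inequality [20], [21]. Let $\pi_j$ be surjective linear maps on a real Euclidean space, and let $\lambda>0$. Suppose that

$$
\sum_j\dim\pi_j\mathcal X\ge\lambda\dim\mathcal X\tag{5}
$$

for every subspace $\mathcal X$, with equality for the whole space. Then there is a finite constant $c_0$ such that

$$
\lambda h(T)\le\sum_jh(\pi_jT)+c_0
$$

for every random vector $T$ with a bounded, compactly supported density.

**Lemma 2.** *Let $K\ge3$ and let the gains be generic. Consider any of the three families*

$$
\begin{aligned}
\pi^{1}_j(x)&=\big(x_j,(Gx)_j,(Hx)_j\big),&\lambda&=3,\\
\pi^{2}_j(x)&=\big(x_j,(Hx)_j\big),&\lambda&=2,\\
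\pi^{3}_j(x,v)&=\big(x_j,v_j,(Hx+Ev)_j\big),&\lambda&=\tfrac32.
\end{aligned}
$$

*Let $T$ be a length-$n$ sequence of Gaussian-integer vectors, and let $T$ and $T'$ be functions of the messages and $\Theta$. Then*

$$
\sum_j\mathbb H([\pi_jT]\,|\,T')\gtrsim\lambda\,\mathbb H(T|T').
$$

*Proof.* We first verify (5) for complex subspaces and for the special gains

$$
(Hx)_j=x_{j+1},\qquad (Gx)_j=(Ex)_j=x_{j-1},
$$

with indices modulo $K$. Split the coordinates into $K$ blocks. Block $k$ is $x_k$ in the first two families and $(x_{k+1},v_{k-1})$ in the third. Since $K\ge3$, the linear forms that make up any one $\pi_j$ act on distinct blocks.

Let $\mathcal X_k$ be the projection to block $k$ of those vectors of $\mathcal X$ that vanish on all earlier blocks. Then $\dim\mathcal X=\sum_k\dim\mathcal X_k$. By triangularity, $\dim\pi_j\mathcal X$ is at least the number of forms in $\pi_j$ that are nonzero on their own $\mathcal X_k$.

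Each block has at least $\lambda\dim\mathcal X_k$ such forms. In the first two families this is because the coordinate $x_k$ occurs $\lambda$ times. In the third, the forms on a block are its two coordinates and their sum. At least two of them are nonzero on any line, and all three are nonzero on the plane. This proves (5) for the special gains.

Now fix $\dim\mathcal X$ and upper bounds on the $\dim\pi_j\mathcal X$ that would violate (5). The gains for which such an $\mathcal X$ exists form an algebraic set defined over $\mathbb Q$, because the Grassmannian is projective. This set misses the special gains, so it contains no generic point. Hence (5) holds for generic gains and complex subspaces.

For real subspaces, let $f(\mathcal X)$ be the left side of (5) minus the right side. This function is submodular, so

$$
2f(\mathcal X)=f(\mathcal X)+f(i\mathcal X)\ge f(\mathcal X+i\mathcal X)+f(\mathcal X\cap i\mathcal X)\ge0.
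$$

On the whole space, (5) forces equality and the surjectivity of every $\pi_j$.

Condition on $(T^{t-1},T',\Theta)$ and add to $T_t$ an independent vector uniform on the unit cube. The differential entropy of the sum equals the entropy of $T_t$. The differential entropy of its image under $\pi_j$ is at most the entropy of $[\pi_jT_t]$ plus a constant. Apply the Brascamp–Lieb inequality, weaken the conditioning in the $j$th term from $T^{t-1}$ to $[\pi_jT]^{t-1}$, and sum over $t$. ∎

### A.4 Proof of Theorem 2

Suppose first that $\bar\beta_s+\bar\beta_d>\alpha$. If $\alpha\ge1$, the right side of (3) is at least $\alpha=m$. If $\alpha<1$, twice the difference between the right sides of (3) and (2b) is at least

$$
2-\alpha+\bar\beta_s+\bar\beta_d-\max\{1,\beta_s\}-\max\{1,\beta_d\}>0.
$$

In both cases Theorem 1 implies (3).

Assume now that $\bar\beta_s+\bar\beta_d\le\alpha$. Then

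$$
\beta_d\le\alpha-\bar\beta_s\le1-\alpha,\qquad \alpha\le1-\alpha+\bar\beta_d.\tag{6}
$$

**Quantized inputs.** Define

$$
A=[P^{\bar\beta_s/2}X],\quad B=[P^{(\alpha-\bar\beta_d)/2}X],\quad C=[P^{\alpha/2}X],\quad C'=[P^{\beta_d/2}V].
$$

Let $\mathcal T=(A,B,C,C')$ and

$$
a=\tfrac1K\mathbb H(A),\qquad b=\tfrac1K\mathbb H(B|A),\qquad c=\tfrac1K\mathbb H(C,C'|A,B).
$$

Since the messages are independent,

$$
\langle\mathbb I(W_j;A,B)\rangle\le a+b,\qquad \langle\mathbb I(W_j;\mathcal T)\rangle\le a+b+c.\tag{7}
$$

Let $Q_j=([\pi_j^1A],[\pi_j^2B],[\pi_j^3(C,C')])$, which is a function of $\mathcal T$. The chain rule and Lemma 2 give

$$
\langle\mathbb H(Q_j|A)\rangle\gtrsim2b+\tfrac32c,\qquad
\langle\mathbb H(Q_j)\rangle\gtrsim3a+2b+\tfrac32c.\tag{8}
$$

Put $S_j^+=(S_j,[GA]_j)$. Lemma 1 and (6) give

$$
\mathbb H(S_j^+|A)\approx0,\qquad \mathbb H(S_j^+)\lesssim\bar\beta_s,\tag{9}
$$

$$
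\mathbb H(Y_j|A,C_j)\lesssim1-\alpha,\qquad \mathbb H(Y_j|B_j)\lesssim1-\alpha+\bar\beta_d.\tag{10}
$$

We also have

$$
\mathbb H(Q_j|W_j,S_j^+,Y_j)\approx0.\tag{11}
$$

Indeed, the conditioning determines $F_j$, $X_j$, $V_j$ and $[GA]_j$. It therefore determines $Y_j-P^{1/2}D_{jj}X_j$. Multiplying this signal by $1$, by $P^{-\bar\beta_d/2}$ and by $P^{(\bar\beta_s-\alpha)/2}$ gives estimates of $(HC+EC')_j$, $(HB)_j$ and $(HA)_j$, each with bounded mean-square error.

**The effect of feedback.** We claim that

$$
\langle\mathbb H(C_j|A)\rangle\lesssim b+c+\kappa.\tag{12}
$$

By Lemma 1 there is a sequence $N_j$ of negligible entropy such that $S_{j,t}$ is a function of $(N_{j,t},A_t,\Theta)$. Let $U_j=(W_j,F_j,N_j)$. Then $X_{j,t}$ is a function of $(U_j,A^{t-1},\Theta)$. Hence

$$
\sum_j\mathbb I(U_j;A)\ge\sum_j\sum_t\mathbb H(A_{j,t}|A^{t-1})\ge\mathbb H(A)=Ka.
$$

Moreover, $C_j$ is a function of $(U_j,A,\Theta)$, so

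$$
\mathbb H(C_j|A)\le\mathbb I(U_j;\mathcal T|A)\lesssim\mathbb I(W_j;\mathcal T)+\kappa-\mathbb I(U_j;A).
$$

Averaging and using (7) proves (12).

**First genie.** Give destination $j$ the variables $(A,C_j)$. By (9) and (11), $\mathbb H(Y_j,C_j|W_j,A)\gtrsim\mathbb H(Q_j|W_j,A)$. Therefore

$$
\begin{aligned}
r_j&\lesssim\mathbb I(W_j;A)+\mathbb H(C_j|A)+\mathbb H(Y_j|A,C_j)-\mathbb H(Q_j|W_j,A)\\
&=\mathbb I(W_j;A,Q_j)+\mathbb H(C_j|A)+\mathbb H(Y_j|A,C_j)-\mathbb H(Q_j|A).
\end{aligned}
$$

By (7), (8), (10) and (12),

$$
\langle r_j\rangle\lesssim1-\alpha+\kappa+\big(a+\tfrac c2\big).\tag{13}
$$

**Second genie.** Give destination $j$ the variables $(S_j^+,B_j)$ instead. By (11),

$$
r_j\lesssim\mathbb H(S_j^+,B_j)+\mathbb H(Y_j|B_j)-\mathbb H(Q_j|W_j).
$$

The sequence $B_j$ is determined by $(W_j,S_j^+,F_j)$. Together with (9), this gives

$$
\mathbb H(S_j^+,B_j)\lesssim\mathbb I(W_j;A,B)+\bar\beta_s+\kappa.
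$$

By (7) and (8), $\langle\mathbb H(Q_j|W_j)\rangle\gtrsim2a+b+c/2$. Using (7) and (10), we obtain

$$
\langle r_j\rangle\lesssim1-\alpha+\kappa+\bar\beta_s+\bar\beta_d-\big(a+\tfrac c2\big).\tag{14}
$$

The average of (13) and (14) is (3). ∎

## Appendix B: Achievability

We split the channel into noiseless subchannels and show that each use of a subchannel may be assigned generic gains of our choice. We then construct linear schemes for the subchannels.

### B.1 Subchannels and protocols

A source symbol at *depth* $z$ is sent with amplitude $P^{-z/2}$. At a destination, depth $z$ means amplitude $P^{(m-z)/2}$.

Let $\Delta=|1-\alpha|$. For $\alpha\ne1$, the *chain* with offset $z\in[0,\Delta)$ consists of those depths $z,z+\Delta,\dots$ that are less than $m$. Number these levels $1,\dots,\ell$ from the top. With $x^0=0$, the chain is the noiseless channel

$$
y^k=\begin{cases}Dx^k+Hx^{k-1}+Ev^k,&\alpha<1,\\ Hx^k+Dx^{k-1}+Ev^k,&\alpha>1,\end{cases}
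\qquad s^k=Gx^k.
$$

For $\alpha=1$, each $z\in[0,1)$ is a chain with one level, on which $y=(D+H)x+Ev$ and $s=Gx$.

A level is *audible* if its depth is less than $\beta_s$. The sources observe $s^k$ only on audible levels. A level is *writable* if its depth is at least $m-\beta_d$. The destinations may send $v^k\ne0$ only on writable levels.

There are two further kinds of subchannel:

- A depth in $[m,\beta_s)$ is a *spare source level*, with law $s=Gx$.
- A depth in $[m-\beta_d,0)$ is a *spare destination level*, with law $y=Ev$.

The type of a chain records its length and which of its levels are audible or writable. The *measure* of a type of subchannel is the Lebesgue measure of the corresponding offsets or spare depths.

A *protocol* is a finite sequence of steps. Each step is one use of a subchannel, or the feedback of one symbol. Symbols are complex numbers, and each node sends linear functions of its own message symbols and earlier observations. Every destination must recover its message symbols exactly. **Each use of a subchannel may be assigned its own nominal gains, provided that the gains of that use are generic.** Gains that we leave unspecified are given new algebraically independent values.

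**Lemma 3.** *Suppose that finitely many protocols are run with nonnegative frequencies, and that:*

1. *each type of subchannel is used with total frequency at most its measure;*
2. *each feedback link is used with total frequency at most $\kappa$;*
3. *each user receives message symbols with total frequency at least $d_0$.*

*Then all users can achieve the rate $d_0\log P-o(\log P)$ on the channel (1) with generic gains.*

*Proof.* Fix $\varepsilon>0$.

*Schedule.* For small $\delta>0$, select offsets and spare depths on grids of spacing $\delta$. After discarding a bounded number of them, all selected depths are at least $\delta$ apart. We may also require that levels observed by destinations have depth at most $m-\delta$, and that audible levels have depth at most $\beta_s-\delta$. A type of measure $\mu$ then supplies $\mu/\delta-O(1)$ subchannels. Allow $\lfloor\kappa/\delta\rfloor$ feedback symbols per channel use.

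For a protocol of frequency $f$, start slightly fewer than $f/\delta$ copies in every channel use, and advance each copy by one step per channel use. For small $\delta$ and large $N$, this is a feasible schedule of $N$ channel uses that delivers at least $N(d_0-\varepsilon)/\delta$ symbols to each user. Fix this schedule.

*Alphabets.* Every symbol sent or received in the schedule is a linear form in the message symbols. Let $\mathcal M_k$ be the additive group generated by the monomials of degree at most $k$ in the finitely many coefficients of these forms. Its rank grows at most polynomially in $k$. Hence the ratio of the ranks of $\mathcal M_{k+1}$ and $\mathcal M_k$ is arbitrarily close to one for some $k$.

Draw the message symbols from a box $\mathcal A$ of side $q$ in a basis of $\mathcal M_k$. All symbols then lie in a box $\mathcal B$ of side $O(q)$ in $\mathcal M_{k+1}$. For suitable $k$ and large $q$,

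$$
\log|\mathcal A|\ge(1-\varepsilon)\log|\mathcal B-\mathcal B|.
$$

*Modulation.* Let $\mathbb F$ be the field generated by all the coefficients and nominal gains. For each use of a subchannel there is a field embedding $\sigma:\mathbb F\to\mathbb C$ that takes its nominal gains to the true gains. This is because both tuples are generic, and $\mathbb C$ is algebraically closed of infinite transcendence degree.

Run

$$
\nu=\left\lfloor\frac{(1-\varepsilon)\delta\log P}{\log|\mathcal B-\mathcal B|}\right\rfloor
$$

copies of the schedule together, so that each symbol becomes a vector $w\in\mathcal B^\nu$. In a given use of a subchannel, represent $w$ by

$$
\varphi(w)=\frac{c_1}{\nu}\sum_{i=1}^\nu\theta_i\,\sigma(w_i).
$$

Here $|\theta_i|\le1$, and the constant $c_1>0$ is small enough to meet the power constraints. Multiplying $\varphi(w)$ by a true gain has the same effect as multiplying $w$ by the corresponding nominal gain.

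Choose the $\theta_i$ independently and uniformly in the unit disc. Let $\eta$ be the least nonzero modulus in $\sigma(\mathcal B-\mathcal B)$. For a nonzero $w\in(\mathcal B-\mathcal B)^\nu$,

$$
\Pr\Big(\Big|\sum_i\theta_i\sigma(w_i)\Big|<\rho\Big)\le\rho^2/\eta^2.
$$

By the union bound, for some choice of the $\theta_i$, the images of distinct points of $\mathcal B^\nu$ are separated by at least a constant times $|\mathcal B-\mathcal B|^{-\nu/2}/\nu$. This exceeds $P^{-\delta/2}$ by a factor that tends to infinity.

*Transmission.* A source sends the sum of $P^{-z/2}\varphi(x)$ over its levels. A destination sends the sum of $P^{(m-\beta_d-z)/2}\varphi(v)$ over the writable levels. By (1), destination $j$ and source $j$ receive, respectively,

$$
\sum_zP^{(m-z)/2}\varphi(y_j)\qquad\text{and}\qquad\sum_zP^{(\beta_s-z)/2}\varphi(s_j),
$$

plus noise and bounded terms. The sums run over the levels that the node observes, and each level uses the map $\varphi$ of its own subchannel.

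Each node decodes its levels from the top by nearest-neighbor decoding and subtraction. The levels are $\delta$ apart and at least $\delta$ above the noise, so the probability of any error in the schedule tends to zero. If an error leads to a symbol outside the alphabet, the node sends zero. A feedback symbol takes at most $|\mathcal B|^\nu\le P^\delta$ values, so the feedback constraint holds.

Independent repetitions of the schedule form a memoryless interference channel from message symbols to their estimates. Use independent random outer codes with uniform inputs. By Fano's inequality, each user achieves at least $(1-\varepsilon)^2(d_0-\varepsilon)\log P-o(\log P)$. Let $\varepsilon\to0$. ∎

### B.2 Two tools

Write $M^\circ$ for the off-diagonal part of a matrix $M$.

**Lemma 4.** *If $H$ is a generic zero-diagonal matrix, then $H$ is invertible and $(H^{-1})^\circ$ is generic.*

*Proof.* It suffices to find one point at which the rational map $H\mapsto(H^{-1})^\circ$ is defined and has nonsingular differential. Take all off-diagonal entries of $H$ equal to one. This matrix is invertible. A zero-diagonal matrix in the kernel of the differential has the form $H\,\mathrm{diag}(\lambda)H$. Its diagonal is $H\lambda$, so $\lambda=0$. ∎

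We say that *the sources know* a vector if source $j$ knows its $j$th entry for every $j$, and likewise for the destinations. Known vectors may be added and multiplied by diagonal matrices. In particular, knowing $x$ and $M^\circ x$ gives $Mx$.

**Reversal.** A protocol without feedback is an acyclic linear circuit whose end-to-end map is the identity. Reversing all its edges transposes that map and gives another protocol, as in [18]. Reversal exchanges sources with destinations, reverses the order of the levels in each chain, and transposes the gains. It turns audible levels into writable ones, and spare source levels into spare destination levels.

### B.3 Chains that need no cooperation

Let $L$ be the number of levels of a chain that receive interference. Thus $L=\ell-1$ for $\alpha<1$ and $L=\ell$ for $\alpha\ge1$. Call $\ell-L/2$ the *quota* of the chain. Over all offsets, $\ell$ integrates to $m$ and $L$ integrates to $\alpha$. The quotas therefore integrate to $\mathsf V=m-\alpha/2$.

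For $\alpha=1$, send the same vector $u$ with gains $(D,H)$ and $(D,-H)$, as in [16]. The sum of the outputs is $2Du$, which meets the quota. For $L=0$ the quota is met directly.

Let $\alpha\ne1$ and $L\ge2$. Use the chain twice with the same gains. Let $e_k$ and $f_k$, for $k\le L$, be the unit vectors of the top $L$ levels in the two uses. Let $T$ shift each use down by one level, with $Te_L=Tf_L=0$. There are $L$ vectors $g_i$ such that the $g_i$ and $Tg_i$ together form a basis:

- For even $L$, take the $e_k$ and $f_k$ with $k$ odd.
- For odd $L$, take those with odd $k\le L-2$, together with $e_L+f_{L-1}$.

Source $j$ sends $\sum_iu_{i,j}g_i$. By expanding their top $L$ levels in this basis, the destinations learn every $u_i$ and every $Hu_i$. If $\alpha<1$, they can then cancel the interference on the last level, which carries one more symbol in each use. In both cases the quota is met.

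It remains to treat the *short chains*, those with $\alpha\ne1$ and $L=1$. Without cooperation or feedback, we obtain their quota minus $1/2$ by leaving the top level empty. They have positive measure only if $\alpha<2/3$ or $\alpha>2$.

### B.4 Short chains in weak interference

Let $\alpha<2/3$. The short chains have offsets in $[\omega,\alpha-\omega)$, where $\omega=(2\alpha-1)^+$. Their quota is $3/2$. After local rescaling, and with the destinations silent, their law is

$$
y^1=x,\qquad y^2=p+Hx,
$$

where $x$ and $p$ are the top and bottom inputs.

**With feedback.** We adapt the scheme of [5]. In the first use, send $x=u$ and new symbols $p$. Each destination feeds back $y_j^2$, so the sources learn $Hu$. In the second use, take the cross gains $(H^{-1})^\circ$, and send $x=Hu$ and new symbols $p$.

The destinations read $u$ and $Hu$ from the top levels. The two interference terms are $Hu$ and $u-\Lambda Hu$ for a diagonal $\Lambda$, so both can be cancelled. Two uses and one feedback symbol deliver three symbols per user.

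**With an audible top level.** Start with a generic pair $(G_1,H_1)$ and define

$$
H_i=(H_{i-1}^{-1})^\circ,\qquad G_i=\big((G_{i-1}+\Gamma_i)H_{i-1}^{-1}\big)^\circ,
$$

where $\Gamma_i$ is diagonal with new algebraically independent entries. Each pair $(G_i,H_i)$ is generic. Indeed, $H_i$ is generic by Lemma 4, and the entries of $(G_{i-1}+\Gamma_i)H_{i-1}^{-1}$ are algebraically independent over $\mathbb Q(H_{i-1})$.

Let $u_i$ be vectors of message symbols, and put $\xi_i=H_iu_i$ and $\xi_0=0$. For $i\ge2$ there are diagonal matrices $\Lambda_i,\Lambda_i'$ with

$$
H_i\xi_{i-1}=u_{i-1}-\Lambda_i\xi_{i-1},\qquad
G_i\xi_{i-1}=(G_{i-1}+\Gamma_i)u_{i-1}-\Lambda_i'\xi_{i-1}.\tag{15}
$$

Suppose that before round $i$ the sources know $u_{i-1}$, $G_{i-1}u_{i-1}$ and $\xi_{i-1}$. By (15) they also know $H_i\xi_{i-1}$ and $G_i\xi_{i-1}$. For $i=1$ these last two vectors are zero. Round $i$ consists of two uses.

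1. Take cooperation gains $G_i$ and cross gains $H_i$. Send $x=u_i$ and new symbols $p$. The sources learn $G_iu_i$.
2. Exchange the two matrices, so that the cooperation gains are $H_i$ and the cross gains are $G_i$. Send $x=u_i+\xi_{i-1}$. The sources already know the interference $G_ix$, and they send new symbols minus $G_ix$ on the bottom level. They overhear $\xi_i+H_i\xi_{i-1}$ and so learn $\xi_i$.

This restores the induction hypothesis. From the top levels of round $i$, the destinations learn $u_i$ and $\xi_{i-1}$. The bottom level of the second use is free of interference. The bottom level of the first use is decoded one round later, when $\xi_i$ arrives. Thus $n$ rounds deliver $3n-1$ symbols in $2n$ uses, which approaches the quota.

**With a writable bottom level.** Reverse the preceding protocol.

**The resulting rate.** A short chain has an audible top level if $z<\beta_s$, and a writable bottom level if $z\ge\alpha-\beta_d$. The short chains with neither property have offsets in $[\bar\beta_s,\alpha-\bar\beta_d)$. Feedback serves a measure of up to $2\kappa$ of them. We therefore achieve

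$$
\mathsf V-\tfrac12\big(\alpha-\bar\beta_s-\bar\beta_d-2\kappa\big)^+
=\min\Big\{\mathsf V,\ 1-\alpha+\kappa+\tfrac12(\bar\beta_s+\bar\beta_d)\Big\}.\tag{16}
$$

### B.5 Short chains in very strong interference

Let $\alpha>2$. Offsets in $[0,1)$ give two-level chains, each of which delivers one symbol. Offsets in $[1,\alpha-1)$ give short chains, with law $y=Hx+Ev$.

**With cooperation.** Each of the following protocols consumes two short chains and gains one symbol per user.

1. *An audible short chain.* Send $u$ with $G=(H_2^{-1})^\circ$. Then send $H_2^{-1}u$ on another short chain with cross gains $H_2$.
2. *A writable short chain.* Reverse protocol 1.
3. *A two-level chain with audible top and writable bottom.* Let $(H_1,H_2)$ be generic. Send $w$ on a short chain with cross gains $H_1$. Next use the two-level chain with $G=(H_2^{-1})^\circ$, $E=(H_1^{-1})^\circ$ and inputs $x^1=u$, $x^2=0$, $v^2=H_1w$. The destinations learn $Du+w$, and the sources learn $H_2^{-1}u$. Finally send $H_2^{-1}u$ on a short chain with cross gains $H_2$. The destinations recover $u$ and $w$.

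Put $d_1=\min\{\alpha/2,\max\{1,\beta_s+\beta_d\}\}$. If $d_1>1$, choose nonnegative $\beta_s'\le\beta_s$ and $\beta_d'\le\beta_d$ with sum $d_1$. The three protocols can be run on disjoint sets of chains of measures

$$
(\beta_s'-1)^+,\qquad(\beta_d'-1)^+,\qquad\min\{1,\beta_s'\}+\min\{1,\beta_d'\}-1.
$$

These sum to $d_1-1$, and the protocols consume short chains of measure $2(d_1-1)\le\alpha-2$. Whether or not $d_1>1$, we achieve $d_1$ and leave short chains of measure $\alpha-2d_1$ unused.

**With feedback.** We now deliver $K-1$ symbols per user for every $2(K-1)$ short chains and one feedback symbol per user.

Let $(H,\epsilon)$ be generic. For each vertex $\tau\in\{0,1\}^K$ of the hypercube, define

$$
M_\tau=I+\epsilon\,\mathrm{diag}(\tau)H,\qquad HM_\tau^{-1}=H_\tau+\mathrm{diag}(\lambda_\tau),
$$

where $H_\tau$ has zero diagonal. Each $H_\tau$ is generic, because it specializes to $H$ at $\epsilon=0$. As a power series in $\epsilon$,

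$$
\lambda_{\tau,j}=-\epsilon\sum_k\tau_kH_{jk}H_{kj}+O(\epsilon^2).\tag{17}
$$

*One edge.* Let $\tau$ and $\tau'$ differ in coordinate $l$ only. For an input vector $w$, put

$$
u=M_\tau^{-1}w,\qquad w'=M_{\tau'}u,\qquad y=H_\tau w,\qquad y'=H_{\tau'}w'.
$$

Then

$$
y_j=(Hu)_j-\lambda_{\tau,j}w_j,\qquad y_j'=(Hu)_j-\lambda_{\tau',j}w_j'.
$$

Also $w_j'=w_j$ for $j\ne l$, and $w_l'=w_l\pm\epsilon(Hu)_l$. Hence the sources know $w'$ once destination $l$ alone feeds back $y_l$.

For $j\neq l$,

$$
y_j'=y_j+(\lambda_{\tau,j}-\lambda_{\tau',j})w_j,\tag{18}
$$

and the coefficient of $w_j$ is nonzero by (17). For $j=l$, the output $y_l'$ is a linear combination of $y_l$ and $w_l$. Neither $y_l$ nor $y_l'$ depends on $w_l$, since the diagonals of $H_\tau$ and $H_{\tau'}$ vanish. So $y_l'$ is a multiple of $y_l$.

*The whole cube.* Fix $g_1,\dots,g_K\in\mathbb Q^{K-1}$, any $K-1$ of which are linearly independent. Call a vertex even or odd according to its Hamming weight. Each vertex $\tau$ is assigned $K-1$ uses of a short chain with cross gains $H_\tau$.

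1. At each even vertex $\tau$, source $j$ sends a message vector $w_{\tau,j}\in\mathbb C^{K-1}$.
2. To the edge leaving $\tau$ in direction $l$, attach the input $w=(g_l^{\mathsf T}w_{\tau,j})_j$. The destinations know the corresponding $y$. Destination $l$ feeds back $y_l$, and the sources form the vector $w'$ of this edge.
3. At each odd vertex, source $j$ sends $\sum_lg_l\,w_j'^{(l)}$, where $w'^{(l)}$ belongs to the incident edge in direction $l$.

At an odd vertex, destination $j$ receives $\sum_lg_l\,y_j'^{(l)}$. It already knows the term $l=j$, and it can solve for the other $K-1$ coefficients. By (18), it obtains $g_l^{\mathsf T}w_{\tau,j}$ for every even $\tau$ and every $l\ne j$. These values determine $w_{\tau,j}$.

The protocol uses $2^K(K-1)$ short chains and $2^{K-1}$ feedback symbols per user. It delivers $2^{K-1}(K-1)$ symbols per user, as claimed. Running it on the unused short chains gives the total

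$$
d_1+\min\{(K-1)\kappa,\ \alpha/2-d_1\}
=\min\big\{\mathsf V,\ \max\{1,\beta_s+\beta_d\}+(K-1)\kappa\big\}.\tag{19}
$$

### B.6 Spare levels and the end of the proof

Suppose that $\beta_s,\beta_d\le m$. Then the right side of (2b) is $\mathsf V$. Section B.3 achieves $\mathsf V$ for $2/3\le\alpha\le2$, while (16) and (19) cover the other values of $\alpha$. Each of these rates is at least the right side of (4).

Otherwise, put $\mu_s=(\beta_s-m)^+$ and $\mu_d=(\beta_d-m)^+$, at least one of which is positive. The same constructions now achieve $\mathsf V$ for every $\alpha$, without using spare levels. If $\alpha=0$, then $\mathsf V=m$ and we are done, so let $\alpha>0$.

One use of a spare source level lets the sources multiply a known vector by any matrix whose off-diagonal part is generic. With $L$ such uses they can precode a whole chain, level by level:

$$
x^k=\begin{cases}
D^{-1}(w^k-Hx^{k-1}),&\alpha<1,\\
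(D+H)^{-1}w^k,&\alpha=1,\\
H^{-1}(w^k-Dx^{k-1}),&\alpha>1.
\end{cases}
$$

The required off-diagonal parts are generic. For $\alpha>1$ this is Lemma 4, and for $\alpha=1$ it holds because matrix inversion is birational.

The precoded chain gives $y^k=w^k$ on all $\ell$ levels, which is $L/2$ more than its quota. By reversal, $L$ uses of a spare destination level give the same gain. Since $L$ integrates to $\alpha$, we can treat in this way a fraction $\min\{1,(\mu_s+\mu_d)/\alpha\}$ of the chains of every type. On the rest we use the scheme that achieves $\mathsf V$. The total is

$$
\min\big\{m,\ \mathsf V+\tfrac12(\mu_s+\mu_d)\big\},
$$

which is the minimum of the right sides of (2a) and (2b).

In every case, Lemma 3 shows that the right side of (4) is achievable by all users simultaneously. Together with Theorems 1 and 2, this proves Theorem 3. ∎
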